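# ON THE TOPOLOGY OF SETS WITH DIFFERENTIABLE METRIC PROJECTIONS IN $\mathbf R^n$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine which closed subsets of $\mathbf R^n$ can be carried by a homeomorphism of $\mathbf R^n$ onto a set having an approximating cone at each of its points. The criterion is purely topological. When it holds, the homeomorphism can be taken arbitrarily close to the identity and such that, for every strictly convex norm, the metric projection onto the image is directionally differentiable at all points of the image. A similar criterion is obtained for Fréchet differentiability in the Euclidean norm. It follows that a compact metric space embeds in some Euclidean space with approximating cones everywhere iff it is finite-dimensional and its locally Euclidean points are dense.

*Mathematics Subject Classification.* Primary 41A50, 49J52; Secondary 57N45.

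*Key words and phrases.* Metric projection, directional differentiability, approximating cone, ambient homeomorphism, local flatness.

**1. Introduction.** Let $S$ be a nonempty closed subset of $\mathbf R^n$. Given a norm, we denote by $P_S$ any mapping which sends each point to one of its nearest points in $S$. Shapiro [15] showed that directional differentiability of $P_S$ at $x\in S$ requires an approximating cone to $S$ at $x$, and that the cone suffices when the projection onto it is single-valued. His example of a set without such a cone is $\{2^{-k}:k\ge1\}\cup\{0\}$. A homeomorphism of the line carries this set onto $\{1/k:k\ge1\}\cup\{0\}$, which has approximating cones everywhere. This suggests a question: *which closed sets can be repaired by a homeomorphism of $\mathbf R^n$, and what are the obstructions?*

Earlier work describes the structure which follows from differentiability hypotheses. The points where a set has a tangent $k$-plane form a countably $k$-rectifiable set [11]. Rectifiability theorems for nonlinear blow-ups of functions and measures are given in [4, 5, 12]. If the tangent cones are hyperplanes depending continuously on the point, then the set is a union of $C^1$ hypersurfaces [7]. For functions of one variable, differentiability after a homeomorphic change of variable is a classical subject [2]. We know of no earlier description of the topological types allowed by the mere existence of approximating cones.

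In this paper we answer the question for all closed sets in all dimensions (Theorem 2), and we do the same for Fréchet differentiability (Theorem 3). For example, Alexander's horned sphere can be moved so that its Euclidean metric projection is Fréchet differentiable at every point of the sphere. On the other hand, a Cantor set, or the closure of a lake of Wada, lacks an approximating cone somewhere, however it is moved.

**2. Approximating cones and a topological condition.** We write $|\cdot|$ and $d$ for the Euclidean norm and distance.

DEFINITION 1 [15]. A closed cone $\mathcal C$ *approximates* $S$ at $x\in S$ if, as $w\to0$, we have $d(w,\mathcal C)=o(|w|)$ for $x+w\in S$, and $d(x+w,S)=o(|w|)$ for $w\in\mathcal C$.

By [15, Theorem 1 and (2.7)] this is equivalent to

$$d(x+w,S)=d(w,\mathcal C)+o(|w|),\tag{2.1}$$

and the same holds with distances measured in any other norm. If $P_S$ is directionally differentiable at $x$, then $\mathcal C$ exists [15, §2]. If $\mathcal C$ is convex and the norm is strictly convex, then

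$$P_S(x+y)=x+P_{\mathcal C}\,y+o(|y|).\tag{2.2}$$

This is the argument of [15, Theorem 2]: if $t_l\to0^+$ and $y_l\to y$, then by (2.1) every cluster point of $(P_S(x+t_ly_l)-x)/t_l$ is a nearest point to $y$ in $\mathcal C$.

In particular, the Euclidean projection is Fréchet differentiable at $x$ if $\mathcal C$ is a linear subspace. Conversely, a Fréchet derivative of $P_S$ at $x$ takes values in $\mathcal C$ and fixes $\mathcal C$ pointwise, so that $\mathcal C$ is a subspace.

DEFINITION 2. Let $F\subset S$ be closed and let $W\subset\mathbf R^n$ be an open set meeting $F$.

We call $F$ *flat in $W$* if there is a homeomorphism $g$ of $W$ onto an open subset of $\mathbf R^n$ with $g(F\cap W)=g(W)\cap\mathbf R^k$ for some $0\le k\le n$. The points of $F\cap W$ are then called *flat points* of $F$.

We call $F$ *surrounded by $S$ in $W$* if, for every connected open set $N\subset W$ meeting $F$, every component of $N\setminus F$ meets $S$.

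Both properties pass to open subsets of $W$ meeting $F$. Consider the following condition.

**(T)** *Every nonempty closed set $F\subset S$ is flat, or is surrounded by $S$, in some open set $W$ meeting $F$.*

We denote by **(T$_0$)** the stronger condition in which the flat alternative also requires $S\cap W=F\cap W$. Both conditions are invariant under homeomorphisms of $\mathbf R^n$.

We shall use two facts from dimension theory [8, Chapter IV]. A subset of a $k$-manifold with empty interior has dimension at most $k-1$. A set of dimension at most $n-2$ cannot separate a connected open subset of $\mathbf R^n$.

THEOREM 1. *If $S$ has an approximating cone at each of its points, then* (T) *holds. If all these cones are linear subspaces, then* (T$_0$) *holds.*

PROOF. The first two steps follow a familiar pattern; compare [4, 5, 14].

Let $F\subset S$ be closed and nonempty. Take continuous positively homogeneous functions $h_1,h_2,\dots$ whose restrictions to the unit sphere are uniformly dense among the continuous functions there. For each $m$, by (2.1), the closed sets

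$$\{p\in F:\ |d(p+w,S)-h_i(w)|\le|w|/m\ \text{ whenever }|w|\le1/j\},\qquad i,j\ge1,$$

cover $F$. By Baire's theorem some $x\in F$ lies, for every $m$, in the relative interior of one of them. Let $\mathcal C$ approximate $S$ at $x$ and put $h=d(\cdot,\mathcal C)$. Then for every $\varepsilon>0$ there is $r>0$ such that

$$|d(p+w,S)-h(w)|\le\varepsilon|w|\qquad(p\in F,\ |p-x|<r,\ |w|<r).\tag{2.3}$$

The set $V=\{v:h(\cdot+v)=h\}$ is an additive group invariant under positive dilations, hence a subspace. Let $k=\dim V$ and let $\pi$ be the orthogonal projection onto $V$. Suppose that $p_l\ne q_l$ are points of $F$ tending to $x$, that $t_l=|q_l-p_l|$, and that $(q_l-p_l)/t_l\to v$. Applying (2.3) at $q_l$ and at $p_l$, we find that $d(q_l+t_lw,S)/t_l$ tends both to $h(w)$ and to $h(v+w)$. Thus $v\in V$.

Consequently, for a small open ball $W$ about $x$, the set $F\cap W$ lies in the graph $\Gamma$ of a Lipschitz mapping $f:V\to V^\perp$. The homeomorphism $z\mapsto z-f(\pi z)$ carries $\Gamma$ onto $V$. We take the diameter of $W$ smaller than the number $r$ corresponding to $\varepsilon=1/2$ in (2.3).

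If $F$ is surrounded by $S$ in $W$, we are done. Otherwise there are a connected open set $N\subset W$ meeting $F$ and a component $G$ of $N\setminus F$ which misses $S$. The set $N\cap\partial G$ is nonempty and lies in $F$. Choose $z\in G$ so close to it that the closed ball with center $z$ and radius $d(z,S)$ lies in $N$. The interior of this ball lies in $G$, so a nearest point $p$ to $z$ in $S$ belongs to $F$. Then (2.3) gives $h(z-p)>0$. Since $h$ vanishes on $V$, we have $k\le n-1$.

We claim that $F\cap N$ contains a nonempty relatively open part of $\Gamma$. This is clear for $k=0$. If it fails for some $k\ge1$, then $F\cap N$ has dimension at most $n-2$. Hence $G=N\setminus F$, that is, $S\cap N=F\cap N$.

Take a closed ball $B\subset N$ centered at a point $p_0\in F$. The compact set $\pi(F\cap B)$ is nowhere dense in $V$. Choose $s\in V$ outside this set and near $\pi p_0$. Choose $p\in F\cap B$ with $\pi p$ nearest to $s$, and put $w=s-\pi p$. As $s\to\pi p_0$ we have $p\to p_0$ and $w\to0$. So we may assume that a nearest point $q$ to $p+w$ in $S$ lies in $B$, and therefore in $F$. Then

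$$d(p+w,S)\ge|s-\pi q|\ge|w|>0,$$

whereas $h(w)=0$. This contradicts (2.3) and proves the claim. Thus $F\cap W'=\Gamma\cap W'$ for an open set $W'\subset W$ meeting $F$, and $F$ is flat in $W'$.

Finally, suppose that $\mathcal C$ is a subspace, so that $\mathcal C=V$. A point of $S$ close to a given point of $F\cap W'$ can be written as $p+w$, with $p\in F\cap W'$ and a small $w\in V^\perp$. Since $h(w)=|w|$, (2.3) forces $w=0$. After shrinking $W'$ we have $S\cap W'=F\cap W'$. $\square$

**3. Construction of the homeomorphism.** A *gauge* on an open set $U$ is a continuous positive function on $U$. We say that *arbitrarily small homeomorphisms of $U$* have a certain property if, for every gauge $\varepsilon$, the property holds for some homeomorphism $\psi$ of $\mathbf R^n$ which is the identity outside $U$ and satisfies $|\psi(z)-z|\le\varepsilon(z)$ on $U$. A composition of finitely many such homeomorphisms can be kept within a given gauge by choosing them successively.

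Suppose that $\psi$ is the identity outside $U$ and

$$|\psi(z)-z|\le d(z,\mathbf R^n\setminus U)^2\qquad(z\in U).\tag{3.1}$$

Then $\psi(z)=z+O(|z-x|^2)$ at every $x\notin U$. Hence a cone which approximates $S$ at such a point also approximates $\psi(S)$ there.

Our first lemma rests on two results of geometric topology, both valid in every dimension. By the generalized Schoenflies theorem [1], an embedding into $\mathbf R^n$ of a neighborhood of $x\in\mathbf R^n$ agrees near $x$ with a homeomorphism of $\mathbf R^n$. By the stable homeomorphism theorem (classical for $n\le3$; see [9] for $n\ge5$ and [13] for $n=4$), an orientation-preserving homeomorphism of $\mathbf R^n$ is a finite product of homeomorphisms, each of which is the identity on some nonempty open set.

They have the following standard consequence.

$(*)$ *If $g$ is an orientation-preserving embedding of a neighborhood of $x$ with $g(x)=x$, and $B$ is an open ball about $x$, then $g$ agrees near $x$ with a homeomorphism supported in $B$.*

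Indeed, let $g_1$ be the identity on an open set $O$, and let a compactly supported homeomorphism $\alpha$ move a given point into $O$. Then $g_1\alpha^{-1}g_1^{-1}\alpha$ has compact support and equals $g_1$ near that point. Taking products, we find a compactly supported homeomorphism equal to $g$ near $x$. It remains to conjugate it by a homeomorphism $\mathbf R^n\to B$ which is the identity near $x$.

LEMMA 1. *Let $M$ be a relatively closed, locally flat $k$-dimensional submanifold of an open set $U$. Then there are arbitrarily small homeomorphisms $\psi$ of $U$ such that $\psi(M)$ coincides locally with a $k$-plane at every point of a dense relatively open subset of $\psi(M)$.*

PROOF. Let $\varepsilon\le1$ be a gauge and let $O_1,O_2,\dots$ be a base of nonempty relatively open subsets of $M$. Put $\psi_0=\mathrm{id}$. Suppose that we have $\psi_{j-1}$ and finitely many *reserved* closed balls in $U$, each meeting $\psi_{j-1}(M)$ exactly in a flat $k$-disc through its center.

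If $\psi_{j-1}(O_j)$ meets a reserved ball, then it meets the interior of that ball, and we put $\psi_j=\psi_{j-1}$.

Otherwise choose $x\in\psi_{j-1}(O_j)$ and a ball $B\subset U$ about $x$ disjoint from the reserved balls. After a translation and, if needed, a reflection, a flattening chart at $x$ fixes $x$ and preserves orientation. By $(*)$ there is a homeomorphism $\varphi$ supported in $B$ which fixes $x$ and makes $\psi_{j-1}(M)$ a $k$-plane near $x$. Put $\psi_j=\varphi\psi_{j-1}$ and reserve a small ball about $x$. If $B$ is small enough, then

$$|\psi_j-\psi_{j-1}|\le2^{-j}\varepsilon\ \text{ on }U,\qquad|\psi_j^{-1}-\psi_{j-1}^{-1}|\le2^{-j}.$$

Thus $\psi_j$ and $\psi_j^{-1}$ converge uniformly to mutually inverse homeomorphisms $\psi$ and $\psi^{-1}$. A ball, once reserved, is fixed pointwise by all later steps. Hence $\psi(M)$ meets it in the same disc, and every $\psi(O_j)$ meets the interior of a reserved ball. $\square$

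The next lemma spreads a set over the sides of $F$ from which it approaches $F$.

LEMMA 2. *Let $F$ be relatively closed in an open set $U$, let $G$ be a union of components of $U\setminus F$, and let $A\subset G$. Suppose that, for every connected open $N\subset U$ meeting $F$, each component of $N\setminus F$ contained in $G$ meets $A$. Then there are arbitrarily small homeomorphisms $\psi$ of $U$ which are the identity outside $G$, restrict to diffeomorphisms of $G$, and satisfy, for every $x\in F$,*

$$d(w,\psi(A))=O(|w-x|^2)\qquad(w\to x,\ w\in G).\tag{3.2}$$

PROOF. We may assume that $F\neq\emptyset$. Given a gauge $\varepsilon\le1$, extend it by zero and let $\eta$ be its largest $1$-Lipschitz minorant. Then $0<\eta\le d(\cdot,\mathbf R^n\setminus U)$ on $U$. Put

$$u=d(\cdot,F),\qquad c=4\cdot5^n(4+\sqrt n),\qquad\kappa=1/(6c).$$

The set $G_0=\{w\in G:u(w)\le\kappa\eta(w)\}$ is relatively closed in $U\setminus F$, and it contains all points of $G$ sufficiently near any given $x\in F$. By taking finite nets in a locally finite family of compact sets covering $G_0$, we obtain a set $D\subset G_0$ without accumulation points in $U\setminus F$ such that

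$$d(w,D)\le u(w)^2\qquad(w\in G_0).\tag{3.3}$$

Suppose first that $n\ge2$. For $z\in D$ let $N_z\subset U$ be the open ball with center $z$ and radius $2u(z)$, and let $G_z\subset G$ be the component of $N_z\setminus F$ containing $z$. For $w\in N_z$ we have

$$u(w)\le3u(z),\qquad\tfrac12\eta(z)\le\eta(w)\le2\eta(z),\qquad u(z)\le2\kappa\eta(w).\tag{3.4}$$

It follows that a compact subset of $U\setminus F$ meets only finitely many of the balls $N_z$.

The set $A\cap G_z$ is infinite, since otherwise $N=N_z\setminus(A\cap G_z)$ would violate the hypothesis. Choose points $a_z\in A\cap G_z$, and then points $z'\in G_z$ with $|z'-z|\le u(z)^2$, so that all the chosen points are distinct. They do not accumulate in $U\setminus F$. Removing from $G_z$ all chosen points except $a_z$ and $z'$ therefore leaves a connected open set. Hence there is a diffeomorphism $\varphi_z$, with compact support $T_z$ in that set, which sends $a_z$ to $z'$.

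We now compose these diffeomorphisms in an order which prevents a point from being carried far by many of them in succession. Join two elements of $D$ by an edge if the corresponding supports meet. Every vertex of this graph has finite degree. Choose a root in each component of the graph, and call the set of vertices at a given distance from a given root a *layer*. Layers are finite. The supports belonging to two different even layers are disjoint, and the same is true for odd layers.

For $z\in D$ define the integer $m(z)$ by $2^{-m(z)-1}<u(z)\le2^{-m(z)}$. Let $Q(z)$ be the half-open dyadic cube of side $2^{-m(z)}$ containing $z$. The *color* of $z$ is the index of this cube in $\mathbf Z^n$, reduced modulo $5$. Points of $D$ with the same $m$ and the same color, but with different cubes, have disjoint balls $N_z$.

For a layer $L$, let $\varphi_L$ be obtained by applying the maps $\varphi_z$, $z\in L$, in order of increasing $m(z)$, and for each $m$ color by color. While one value of $m$ and one color are being processed, a point can move only within the supports attached to a single cube. It therefore moves by at most $(4+\sqrt n)2^{-m}$. If $\varphi_z$ is the first map which moves $w$, then $w\in T_z$, and summation over the colors and over $m\ge m(z)$ bounds the total displacement by $cu(z)$. Thus

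$$|\varphi_L(w)-w|\le c\,\sigma(w),\qquad\sigma(w)=\max\{u(z):w\in T_z\},\tag{3.5}$$

where the maximum of the empty set is zero.

By (3.4), $c\sigma\le\eta/3$. Moreover, $\sigma(w)\to0$ as $w\to x\in F$. Indeed, for $\alpha>0$ only finitely many balls $N_z$ with $u(z)\ge\alpha$ meet a small neighborhood of $x$, and each $T_z$ is a compact set missing $F$.

Let $\psi_0$ equal $\varphi_L$ on the supports belonging to each even layer $L$, and the identity elsewhere. Define $\psi_1$ in the same way from the odd layers. These maps are bijections of $\mathbf R^n$ and, by local finiteness, diffeomorphisms of $G$. By (3.5) they are also continuous on $F$ and on $\partial U$. By invariance of domain they are homeomorphisms.

The map $\psi=\psi_1\psi_0$ moves $w$ by at most $\eta(w)/3+4\eta(w)/9\le\varepsilon(w)$. Since $\varphi_z$ fixes all chosen points other than $a_z$ and $z'$, we have $\psi(a_z)=z'$ for all $z$. By (3.3), $d(w,\psi(A))\le5u(w)^2$ on $G_0$, which gives (3.2).

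Now let $n=1$ and consider the components $I$ of $\{w\in G:u(w)<2\kappa\eta(w)\}$. This set contains the segment from any of its points to a nearest point of $F$, except for the latter point. Hence $I$ has an endpoint in $F$, and its length is at most $8\kappa\eta(w)$ for each $w\in I$. The set $D\cap I$ accumulates exactly at the endpoints lying in $F$, and by hypothesis $A\cap I$ accumulates at these endpoints too. So some increasing diffeomorphism of $I$, equal to the identity near any endpoint not in $F$, carries a subset of $A\cap I$ onto $D\cap I$. Together these maps define $\psi$. $\square$

We can now prove the main result.

THEOREM 2. *For a nonempty closed set $S\subset\mathbf R^n$ the following are equivalent.*

(a) *For some homeomorphism $\psi$ of $\mathbf R^n$, some norm and some selection, $P_{\psi(S)}$ is directionally differentiable at every point of $\psi(S)$.*

(b) *For some homeomorphism $\psi$ of $\mathbf R^n$, the set $\psi(S)$ has an approximating cone at each of its points.*

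(c) *$S$ satisfies* (T).

(d) *There are arbitrarily small homeomorphisms $\psi$ of $\mathbf R^n$ such that $\psi(S)$ is approximated at each of its points by a linear subspace or a closed half-space.*

*For $\psi$ as in* (d), *the expansion* (2.2) *holds at all points of $\psi(S)$, for every strictly convex norm and every selection.*

PROOF. The last assertion and the implications (d)$\Rightarrow$(a)$\Rightarrow$(b) follow from the remarks after Definition 1. Theorem 1 gives (b)$\Rightarrow$(c). We prove (c)$\Rightarrow$(d).

Say that a homeomorphism $g$ of $\mathbf R^n$ *regularizes* $x\in S$ if $g(S)$ is approximated at $g(x)$ by a subspace or a half-space. Call an open set $\Omega$ *good* if, for every open $U\subset\Omega$, every homeomorphism $g$ of $\mathbf R^n$ and every gauge $\varepsilon$ on $U$, there is a homeomorphism $g'$ of $\mathbf R^n$ such that

$$g'=g\ \text{ outside }U,\qquad|g'-g|\le\varepsilon\ \text{ on }U,\qquad g'\text{ regularizes all points of }S\cap U.\tag{3.6}$$

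By decreasing the gauge and using (3.1), we can always arrange that $g'$ also regularizes all points already regularized by $g$. We have to show that $\mathbf R^n$ is good.

*Step 1. The union $\Omega^*$ of all good sets is good.* Let $U\subset\Omega^*$, $g$ and $\varepsilon$ be given, with $\varepsilon\le\min\{1,d(\cdot,\mathbf R^n\setminus U)\}$. Cover $U$ by a sequence of good sets $U_j\subset U$ which is locally finite in $U$. Starting from $g_0=g$, modify $g_{j-1}$ on $U_j$ by at most $2^{-j}\varepsilon$ to obtain $g_j$. We do this so that $g_j$ regularizes $S\cap U_j$ and all points regularized earlier.

Near each point of $U$ the sequence $g_j$ is eventually constant, and outside $U$ it equals $g$. Its limit $g'$ is therefore injective, and continuous on $U$. The bound on $\varepsilon$ shows that $g'$ is continuous everywhere and proper. By invariance of domain it is a homeomorphism of $\mathbf R^n$. Near each point of $U$ it agrees with all $g_j$ of large index, so (3.6) holds.

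*Step 2. The local form of the remaining set.* Suppose that $F=\mathbf R^n\setminus\Omega^*$ is nonempty. The complement of $S$ is good, so $F$ is a closed subset of $S$. Take $W$ from condition (T).

If $F$ is flat in $W$, shrink $W$ so that the pair $(W,F\cap W)$ is homeomorphic to $(\mathbf R^n,\mathbf R^k)$. Call the components of $W\setminus F$ *sides*; there are at most two. A side $G$ is *empty* if it misses $S$, and *occupied* if $F\cap W\subset\operatorname{cl}(S\cap G)$. Passing at most twice to a smaller ball in the chart, centered on $F$, we can make every side empty or occupied.

Let $N\subset W$ be connected, open and meeting $F$. A component of $N\setminus F$ lying in an occupied side $G$ has a boundary point in $F\cap N$. It contains the intersection of $G$ with a small chart ball about that point, and so it meets $S$. In particular, if no side is empty, then $F$ is surrounded. We are left with three cases:

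(I) $F$ is surrounded by $S$ in $W$.

(II) $F$ is flat in $W$, $k<n$, and $S\cap W=F\cap W$.

(III) $F$ is flat in $W$, $k=n-1$, one side is empty, and the other side $G$ is occupied.

*Step 3. The set $W$ is good.* Let $U\subset W$ and $g$ be given, and put $M=F\cap U$. It suffices to regularize the points of $M$ by an arbitrarily small modification of $g$ on $U$. For $U\setminus F$ is good by Step 1, and a further modification there regularizes the rest of $S\cap U$ without losing the points of $M$.

The three cases are topologically invariant. We may thus replace all sets by their images under $g$, and we do the same after each homeomorphism applied below.

In case (I), apply Lemma 2 to $M$, the open set $U\setminus M$, and $A=(S\cap U)\setminus M$. By (3.2) the resulting set is approximated by $\mathbf R^n$ at each point of $M$.

In cases (II) and (III), first apply Lemma 1. Then $M$ is locally a $k$-plane on a dense relatively open subset $M_0$. The relatively closed set $M_1=M\setminus M_0$ has dimension at most $k-1\le n-2$. If a connected open set $N\subset U$ meets $M_1$, then $N\setminus M_1$ is connected and meets $M_0$. Hence Lemma 2 applies to $M_1$, the open set $U\setminus M_1$, and $A=M_0$. Afterwards $M_0$ is still a smooth submanifold, while $M$ itself, and therefore $S$, is approximated by $\mathbf R^n$ at each point of $M_1$.

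In case (II) we are done, since at points of $M_0$ the set $S$ is approximated by the tangent space of $M_0$.

In case (III), apply Lemma 2 once more, to $M$, the open set $G\cap U$, and $A=S\cap G\cap U$. Its hypothesis was checked in Step 2. The new homeomorphism fixes $M$ pointwise, so the cone at points of $M_1$ remains $\mathbf R^n$. Near $x\in M_0$, the set $G$ is one of the two sides of a smooth hypersurface. The image of $S$ lies locally in the closure of this side and fills it in the sense of (3.2). It is therefore approximated at $x$ by a half-space.

Thus $W\subset\Omega^*$, although $W$ meets $F$. This contradiction shows that $\Omega^*=\mathbf R^n$. $\square$

THEOREM 3. *A nonempty closed set $S\subset\mathbf R^n$ can be carried by a homeomorphism of $\mathbf R^n$ onto a set whose Euclidean metric projection is Fréchet differentiable at each point of that set iff $S$ satisfies* (T$_0$). *In this case the homeomorphism can be taken arbitrarily small, and all selections have this property.*

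PROOF. By §2, Fréchet differentiability at a point of the set is equivalent to approximation by a subspace. Necessity follows from Theorem 1. For sufficiency, repeat the preceding proof, allowing only subspaces in the definition of "regularizes". Under (T$_0$) only cases (I) and (II) arise, and they produce only subspaces. $\square$

The cone $\mathbf R^n$ cannot be avoided in these theorems. Suppose that $S$ has approximating cones everywhere and contains a nonempty closed set $F$, no nonempty relatively open part of which lies in a locally flat hypersurface. A Sierpiński carpet in the plane is such a set $F$. Then the proof of Theorem 1 gives $V=\mathbf R^n$, and hence $\mathcal C=\mathbf R^n$, at some point of $F$.

**4. Special classes of sets.** Under a dimension restriction, condition (T) takes a simple form.

COROLLARY 1. *If $S$ satisfies* (T), *then the flat points of $\partial S$ are dense in $\partial S$. The converse holds if $\dim S\le n-2$, or if $\partial S$ is a topological $(n-1)$-manifold. If in these cases $S$ has empty interior, then density of the flat points implies* (T$_0$).

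PROOF. Let an open set $O$ meet $\partial S$, and apply (T) to $F=\operatorname{cl}(O\cap\partial S)$. We may shrink $W$ so that $W\subset O$. A ball in $W$ about a point of $\partial S$ contains a point outside $S$, whose component in the complement of $\partial S$ in that ball misses $S$. So $F$ is not surrounded in $W$, and it must be flat.

For the converse, let $F\subset S$ be closed and nonempty. If $F$ meets the interior of $S$, it is surrounded there. Otherwise $F\subset\partial S$. If $F$ has interior points relative to $\partial S$, then it is flat and equal to $\partial S$ in some open set meeting it. If it has none, then $\dim F\le n-2$. In that case, for each connected open $N$ meeting $F$, the set $N\setminus F$ is connected and meets $\partial S$, so $F$ is surrounded. When $S=\partial S$, this argument proves (T$_0$). $\square$

Alexander's horned sphere is locally flat off a Cantor set (see [3]). By Corollary 1 and Theorem 3, an arbitrarily small homeomorphism of $\mathbf R^3$ makes its Euclidean metric projection Fréchet differentiable at every point of the sphere. A sphere which is wild at every point always lacks approximating cones on a dense subset, since the proof of Theorem 1 uses cones only at the points of $F$.

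If the ambient space is not prescribed, only two obstructions remain.

COROLLARY 2. *For a nonempty compact metric space $X$ the following are equivalent.*

(a) *$X$ is homeomorphic to a subset of some $\mathbf R^n$ having an approximating cone at each of its points.*

(b) *$X$ is homeomorphic to a subset of some $\mathbf R^n$ whose Euclidean metric projection is Fréchet differentiable at each point of the subset.*

(c) *$X$ is finite-dimensional, and the points having a neighborhood homeomorphic to some $\mathbf R^k$, $k\ge0$, are dense in $X$.*

PROOF. We know that (b) implies (a). Let $S$ be a set as in (a). By Theorem 1 and Corollary 1, the flat points of $\partial S$ are dense in $\partial S$. The set $S\setminus\operatorname{cl}(\operatorname{int}S)$ is relatively open in $S$ and contained in $\partial S$, so it has a dense set of locally Euclidean points. Together with the interior points, these are dense in $S$. This gives (c).

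Assume (c) and let $q=\dim X$. Embed $X$ in $\mathbf R^{2q+1}$ by the Menger–Nöbeling theorem [8, Chapter V], and regard it as a subset of $\mathbf R^{2q+1}\times\mathbf R^{q+1}$. We use Klee's trick [10]. Let $\gamma:\Delta\to X$ parametrize a closed cell neighborhood of a locally Euclidean point, where $\Delta$ is a closed ball in $\mathbf R^k\subset\mathbf R^{q+1}$. Extend $\gamma$ and $\gamma^{-1}$ to continuous mappings $\hat\gamma:\mathbf R^{q+1}\to\mathbf R^{2q+1}$ and $\beta:\mathbf R^{2q+1}\to\mathbf R^{q+1}$. The homeomorphisms

$$(z,s)\mapsto(z,s+\beta(z)),\qquad(z,s)\mapsto(z-\hat\gamma(s),s),$$

applied in turn, carry $\gamma(\Delta)\times\{0\}$ onto $\{0\}\times\Delta$. Hence the flat points of $X$ are dense. Since $q\le(3q+2)-2$, Corollary 1 and Theorem 3 give (b). $\square$

Thus no copy of the Cantor set, the Sierpiński carpet or the Menger sponge, in any $\mathbf R^n$, has approximating cones everywhere.

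On the line the criterion can also be made explicit.

COROLLARY 3. *Let $S\subset\mathbf R$ be closed and let $E$ be the set of finite endpoints of its complementary intervals. Then $S$ satisfies* (T) *iff every nonempty subset of $E$ has an isolated point.*

PROOF. Let $E_0\subset E$ be nonempty and without isolated points. Its closure $F$ is perfect and nowhere dense, so it has no flat points. Every open set meeting $F$ contains a point of $E_0$, next to which there is an interval missing $S$. Hence $F$ is nowhere surrounded.

Conversely, suppose that $F$ violates (T). Then $F$ has no isolated points, since these would be flat. As $F$ is nowhere surrounded, every open interval meeting $F$ contains a point of $E\cap F$. So $E\cap F$ is nonempty and has no isolated points. $\square$

We close by showing that density of the flat points of $S$ does not imply (T) in general.

EXAMPLE. Let $S$ consist of the middle-thirds Cantor set and the midpoints of its bounded complementary intervals. Its isolated points are dense, but by Corollary 3 no homeomorphism of $\mathbf R$ gives it approximating cones everywhere. If $S$ is regarded as a subset of the plane, Corollary 1 shows that an arbitrarily small homeomorphism does.

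For a planar example, take three lakes of Wada [6, §3-8], that is, three disjoint connected open sets with a common boundary. Let $S$ be the closure of one of them. Its interior points are dense in it. However, $\partial S$ has no flat points, because a flat set has at most two local sides. By Corollary 1 and Theorem 2, every image of $S$ under a homeomorphism of the plane has a boundary point at which no metric projection, in any norm, is directionally differentiable.

## REFERENCES

1. M. Brown, *A proof of the generalized Schoenflies theorem*, Bull. Amer. Math. Soc. **66** (1960), 74–76.
2. A. M. Bruckner and C. Goffman, *Differentiability through change of variables*, Proc. Amer. Math. Soc. **61** (1976), 235–241.
3. R. J. Daverman and G. A. Venema, *Embeddings in manifolds*, Grad. Stud. Math., vol. 106, Amer. Math. Soc., Providence, R.I., 2009.
4. G. Del Nin, *Rectifiability of the jump set of locally integrable functions*, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) **22** (2021), 1233–1240.
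5. L. De Masi, *Stratification of the single blow-up set for Radon measures*, arXiv:2512.20498, 2025.
6. J. G. Hocking and G. S. Young, *Topology*, Addison-Wesley, Reading, Mass., 1961.
7. M. Ghomi and R. Howard, *Tangent cones and regularity of real hypersurfaces*, J. Reine Angew. Math. **697** (2014), 221–247.
8. W. Hurewicz and H. Wallman, *Dimension theory*, Princeton Univ. Press, Princeton, N.J., 1941.
9. R. C. Kirby, *Stable homeomorphisms and the annulus conjecture*, Ann. of Math. (2) **89** (1969), 575–582.
10. V. L. Klee, *Some topological properties of convex sets*, Trans. Amer. Math. Soc. **78** (1955), 30–45.
11. U. Menne, *Pointwise differentiability of higher order for sets*, Ann. Global Anal. Geom. **55** (2019), 591–621.
12. A. Nekvinda and L. Zajíček, *Gâteaux differentiability of Lipschitz functions via directional derivatives*, Real Anal. Exchange **28** (2002/03), 287–320.
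13. F. Quinn, *Ends of maps. III: Dimensions 4 and 5*, J. Differential Geom. **17** (1982), 503–521.
14. D. Repovš, A. B. Skopenkov and E. V. Ščepin, *$C^1$-homogeneous compacta in $\mathbf R^n$ are $C^1$-submanifolds of $\mathbf R^n$*, Proc. Amer. Math. Soc. **124** (1996), 1219–1226.
15. A. Shapiro, *On differentiability of metric projections in $\mathbf R^n$, 1: Boundary case*, Proc. Amer. Math. Soc. **99** (1987), 123–128.
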